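# The Exact Lipschitz Cost of Generating Rectifiable Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a given $m$-rectifiable probability measure can be approximated, in $p$-Wasserstein distance, by the push-forward of Lebesgue measure on $[0,1]^k$ under an $L$-Lipschitz map. For $m>k(p+1)$, the $p$-th power of the least error, multiplied by $L^{kp/(m-k)}$, converges to $\int c\,\phi^{1-p/(m-k)}\,d\mathcal H^m$. Here $\phi$ is the density of the absolutely continuous part of the measure, and $c$ depends only on the tangent plane. The condition on $m$ is sharp. For scalar noise and full-dimensional measures in the maximum norm, we compute $c$. The optimal Lipschitz constant for error $\varepsilon$ is attained, up to any prescribed factor larger than one, by quantized ReLU networks described by $O(\varepsilon^{-m})$ bits. The formula extends to countably $m$-rectifiable measures whose mass decays polynomially along the components with exponent larger than $p/(m-k-p)$, and it can fail at this exponent.

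## 1 Introduction

A deep generative model produces samples by feeding simple noise to a neural network. Bailey and Telgarsky [2] generated the uniform measure on a cube from noise of lower dimension. Perekrestenko et al. [12] treated arbitrary measures on a cube using ReLU networks with quantized weights, and Yang et al. [18] bounded the network size in terms of an intrinsic dimension. Riegler, Bühler, Pan, and Bölcskei [14] considered $m$-rectifiable measures, which are carried by Lipschitz images of compact subsets of $\mathbb R^m$. They generate these from scalar noise, with $W_1$-error $\varepsilon$, by networks that take $O(\varepsilon^{-m}\log(1/\varepsilon))$ bits to describe and have Lipschitz constant $O(\varepsilon^{-(m+1)})$ [14, Corollary 4].

The Lipschitz constant measures the sensitivity of a generator to its input. For scalar noise, error bounds under a Lipschitz constraint were derived in [3], and optimal generators of finitely supported measures were described in [16]. Recently, Huang et al. [8] showed that $W_p$-error $\varepsilon$ on $[0,1]^m$ requires, in the worst case and for scalar noise, a Lipschitz constant of exact order $\varepsilon^{-\max\{p,m-1\}}$.

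Worst-case bounds do not distinguish between measures on the same set. In particular, [14] singles out the measures that have a density $\phi$ with respect to Hausdorff measure, but $\phi$ enters none of its approximation bounds. We ask *which feature of a given rectifiable measure determines the Lipschitz constant needed to generate it*, and we allow noise of any dimension $k$. Let $\lambda$ be Lebesgue measure and set
$$e_L(\nu)=\inf\{W_p^p(\nu,g\#\lambda):\ g\colon[0,1]^k\to\mathbb R^n,\ \operatorname{Lip}(g)\le L\}.$$
Our main result is that, for $m>k(p+1)$ and every $m$-rectifiable probability measure $\nu$,
$$\lim_{L\to\infty}L^{\frac{kp}{m-k}}e_L(\nu)=\int c(V_x)\,\phi(x)^{1-\frac p{m-k}}\,d\mathcal H^m(x).\tag{1}$$
Here $V_x$ is the tangent plane at $x$, and $c$ is a positive continuous function that does not depend on $\nu$. Neither regularity of $\phi$ nor connectedness of the support is assumed, and the singular part of $\nu$ contributes nothing.

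For the Euclidean norm, $c$ is constant, so the cost of an absolutely continuous measure is determined by a Rényi entropy of its density. In the setting of [14], that is, $k=p=1$ with the maximum norm, and for $n=m\ge3$, the least Lipschitz constant that achieves error $\varepsilon$ is
$$\Big[\frac1m\Big(\frac{m-1}{2m}\int\phi^{\frac{m-2}{m-1}}\,dx\Big)^{m-1}+o(1)\Big]\varepsilon^{-(m-1)}.\tag{2}$$
We also show that no formula of the form (1) holds for $k<m\le k(p+1)$. We do not determine the asymptotics in that range.

Formula (1) is an analogue of Zador's theorem on approximation by $N$ points [7, Theorem 6.2], which Aydın [1] extended to rectifiable measures. From this literature we take the passage from cubes to general densities by means of an a priori bound, and the use of Minkowski content. The exponent $1-p/m$, formally the case $k=0$, appears in quantization with equal weights [5, 13]. Mosconi and Tilli [11] obtained a limit formula for connected sets of given length, and surfaces under Sobolev constraints are studied in [9]. In these two works, mass may be distributed freely on the approximating set, whereas here the parametrization prescribes it. We know of no earlier limit formula for $k\ge2$.

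The exponents in (1) are easily guessed. A region of volume $v$ and density $\phi$ must receive noise of volume $\phi v$. The generator can stretch this noise to sheets of $k$-dimensional area about $L^k\phi v$, which lie about $(L^k\phi)^{-1/(m-k)}$ apart. The main difficulty is the lower bound. The noise sent to a small cube forms an irregular set, and we must exclude that such a set is more efficient than a cube of the same volume. We cut it into patches, group similar patches, and glue them by reflections. The seams carry far more mass than we can afford to misplace. We therefore perturb them at random so that they too approximate the target.

Section 2 collects basic constructions of generators, and Section 3 treats measures on a plane. The main results are in Section 4. The gluing argument occupies Section 5, and Appendix A contains two auxiliary lemmata.

### 1.1 Notation

We fix $k,m,n\in\mathbb N$ with $k<m\le n$, and $p\in[1,\infty)$. We set
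$$\alpha=\frac p{m-k}.$$
Except in Proposition 5, we assume $m>k(p+1)$, which is equivalent to $k\alpha<1$.

Each of $\mathbb R^k$ and $\mathbb R^n$ carries one of the norms $\|\cdot\|_s$, $s\in[1,\infty]$. Both are written $\|\cdot\|$, and Lipschitz constants and Wasserstein distances refer to them. Hausdorff measure $\mathcal H^m$ and orthogonality are Euclidean. A *plane* is an $m$-dimensional linear subspace of $\mathbb R^n$, and a *unit cube* in it is a cube of side one centered at the origin. Boxes in $\mathbb R^k$ are axis-parallel, and $I=[0,1]^k$. In $g\#\lambda$, Lebesgue measure is restricted to the domain of $g$.

The letter $C$ denotes positive constants that depend only on $k,m,n,p$, the norms, and any subscripts. For finite measures of equal mass, $W_p^p$ is the least cost of a coupling. It is subadditive under sums of measures. On a set of diameter $d$, it is at most $d^p$ times the total variation distance. For continuous $g$ on a box,
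$$W_p(g\#\lambda,\nu)=\inf\{\|g-T\|_{L^p}:\ T\#\lambda=\nu\}.\tag{3}$$
To see this, cut the box into small pieces and give $T$, on each piece, the distribution prescribed by an optimal coupling.

## 2 Lipschitz Generators

In order to build generators piece by piece, we admit measures whose mass differs from one.

**Definition 1.** Let $\nu$ be a Borel measure on $\mathbb R^n$ with bounded support and mass $a\in(0,2]$. With $\Omega_a=[0,a]\times[0,1]^{k-1}$, set
$$e_L(\nu)=\inf\{W_p^p(\nu,g\#\lambda):\ g\colon\Omega_a\to\mathbb R^n,\ \operatorname{Lip}(g)\le L\},\qquad \bar e(\nu)=\limsup_{L\to\infty}L^{k\alpha}e_L(\nu).$$
We put $e_L(0)=0$.

If $\nu$ is carried by $[-R,R]^n$, we may clip the coordinates of $g$ and assume that it takes values in this cube. The next lemma removes discontinuities.

**Lemma 1.** Consider finitely many boxes in $\mathbb R^k$ with disjoint interiors and total surface area $S$. Let $G\colon\mathbb R^k\to\mathbb R^n$ be $L$-Lipschitz on the interior of each box, vanish outside the boxes, and satisfy $\|G\|\le r$. For every $L'>0$ there is an $(L+L')$-Lipschitz map $g$ on $\mathbb R^k$ with $\|g-G\|_{L^p}^p\le Sr^{p+1}/L'$.

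*Proof.* On each box $B$, set $g(t)=\min\{1,L'\operatorname{dist}(t,\partial B)/r\}\,G(t)$, and set $g=0$ elsewhere. This map is $(L+L')$-Lipschitz on each box and vanishes on its boundary, so it is $(L+L')$-Lipschitz on $\mathbb R^k$. It differs from $G$ by at most $r$, on a set of volume at most $Sr/L'$. ∎

**Lemma 2.** Let $\nu_1,\dots,\nu_q$ be measures on $[-R,R]^n$ of total mass at most $2$, and let $\tau>0$. Then
$$e_{(1+\tau)L}\Big(\sum_i\nu_i\Big)^{1/p}\le\Big(\sum_ie_L(\nu_i)\Big)^{1/p}+C_R\Big(\frac q{\tau L}\Big)^{1/p}.$$
In particular, $\bar e$ is finitely subadditive.

*Proof.* Stack the domains of the $q$ generators along the first axis and apply Lemma 1 with $S\le Cq$ and $L'=\tau L$. The last claim follows since $k\alpha<1$. ∎

**Definition 2.** Let $q\ge1$ and $M>0$. A set $E\subseteq\mathbb R^n$ has *size* $(q,M)$ if, for each $j\ge0$, it meets at most $q+M2^{jm}$ half-open dyadic cubes of side $2^{-j}$.

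If $A\subset\mathbb R^m$ is compact and $f$ is Lipschitz, then $f(A)$ has size $(1,C(1+\operatorname{diam}(A)\operatorname{Lip}(f))^m)$.

We write $B_{a,h}$ for the box formed by the cells of the grid $h\mathbb Z^k$ that lie in $\Omega_a$. It satisfies $\lambda(\Omega_a\setminus B_{a,h})\le Ch$. We next arrange given points on these cells so that the jumps between them are cheap to remove.

**Lemma 3.** Let $E\subseteq[-R,R]^n$ have size $(q,M)$. Let $a\le2$, $h\le\min\{a,1\}$, $r\in(0,1]$, and $L>0$, and let $N$ be the number of cells of $B_{a,h}$. Any points $x_1,\dots,x_N\in E$ can be assigned bijectively to the cells so that the following holds. There is a map $X$ that vanishes outside $B_{a,h}$ and, on each cell, is constant and within $Cr$ of the assigned point, and there is an $L$-Lipschitz map $g$ with
$$\|g-X\|_{L^p}^p\le\frac{C_R}L\big(q+a^{1-1/k}M^{1/k}r^{p+1-m/k}\big).$$

*Proof.* Choose $J\ge0$ with $2^{-J}\le r<2^{1-J}$. Order the points so that, for each $j\le J$, those in a common dyadic cube of side $2^{-j}$ are consecutive. Assign them to the cells in the order provided by Lemma 7.

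On each cell, let $X_j$ be the center of the dyadic cube of side $2^{-j}$ that contains the assigned point. Set $X_j=0$ outside $B_{a,h}$, $X_{-1}=0$, and $X=X_J$. The difference $\Delta_j=X_j-X_{j-1}$ is bounded by $C_R2^{-j}$. By Lemma 7, it is constant on boxes of total surface area at most $C(q+a^{1-1/k}M^{1/k}2^{jm/k})$.

Let $\gamma=\frac12\min\{1,m/k-p-1\}>0$, and choose $L_0,\dots,L_J$ proportional to $2^{-\gamma j}+2^{-\gamma(J-j)}$ with sum $L$. Lemma 1 gives $L_j$-Lipschitz maps $g_j$ with
$$\|g_j-\Delta_j\|_{L^p}^p\le\frac{C_R}L\Big(q\,2^{-j(p+1-\gamma)}+a^{1-1/k}M^{1/k}\,2^{J(m/k-p-1)}\,2^{-\gamma(J-j)}\Big).$$
Take $g=\sum_jg_j$ and sum the $p$-th roots of these bounds. ∎

The resulting a priori bound will dispose of all remainders.

**Lemma 4.** If $\nu$ has mass $a\le2$ and is carried by a set $E\subseteq[-R,R]^n$ of size $(q,M)$, then
$$e_L(\nu)\le C_R\big(a^{1-\alpha}M^\alpha L^{-k\alpha}+q/L\big).$$

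*Proof.* For $r=(M/(aL^k))^{1/(m-k)}$, we have
$$ar^p=a^{1-\alpha}M^\alpha L^{-k\alpha}=a^{1-1/k}M^{1/k}r^{p+1-m/k}/L.$$
If $r>1$, a constant generator suffices. Otherwise let $h\to0$, choose points $x_i\in E$ such that $h^k\sum_{i\le N}\delta_{x_i}$ converges weakly to $\nu$, and apply Lemma 3. The claim follows because $\limsup_{h\to0}W_p^p(\nu,X\#(\lambda|_{\Omega_a}))\le Car^p$. ∎

## 3 Approximation of Flat Measures

This section defines the constant in (1) and proves matching bounds for measures of nearly constant density on a compact subset of a plane.

**Definition 3.** For a plane $V$, set
$$c(V)=\inf_Q\ \liminf_{L\to\infty}L^{k\alpha}e_L(\mathcal H^m|_Q),$$
where $Q$ ranges over the unit cubes in $V$.

**Lemma 5.** The function $c$ is continuous and satisfies $1/C\le c\le C$.

*Proof.* Lemma 4 gives the upper bound. The image of an $L$-Lipschitz map on $I$ is covered by $C(1+L/r)^k$ balls of radius $r$. Hence the points of $Q$ within distance $r$ of it have measure at most $C(1+L/r)^kr^m$. For $L\ge1$, this is at most $1/2$ if $r$ is a small multiple of $L^{-k/(m-k)}$. The cost is then at least $r^p/2$, which gives the lower bound.

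If a rotation $O$ and its inverse are $(1+\tau)$-Lipschitz, composing generators with them shows that $c(V)$ and $c(OV)$ agree up to a factor $(1+\tau)^{p+k\alpha}$. This proves continuity. ∎

Both bounds below use the same scaling. Given a density $\rho$ and numbers $\ell,L$, define $r$ and $h$ by
$$h^k=\rho r^m,\qquad Lh=\ell r,\qquad\text{so that}\quad r^p=\rho^{-\alpha}(\ell/L)^{k\alpha}.\tag{4}$$
A noise cube of side $h$ then has the mass of a target cube of side $r$. When both are rescaled to side one, $L$-Lipschitz maps become $\ell$-Lipschitz.

**Proposition 1.** Let $F$ be a compact subset of a plane $V$, let $\rho>0$, and suppose that $\nu=\rho\mathcal H^m|_F$ has mass at most one. Then $\bar e(\nu)\le c(V)\rho^{1-\alpha}\mathcal H^m(F)$.

*Proof.* Assume $\nu\ne0$ and fix $\tau\in(0,1)$. There is a unit cube $Q\subset V$ such that, for arbitrarily large $\ell$, some $\ell$-Lipschitz map $u$ on $I$ satisfies $\|u\|\le C$ and
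$$W_p^p(u\#\lambda,\mathcal H^m|_Q)\le(c(V)+\tau)\ell^{-k\alpha}.$$
Fix such an $\ell>1$, and define $r,h$ by (4) with $\rho'=(1-1/\ell)\rho$ in place of $\rho$. As $L\to\infty$, we have $r\to0$ and $h=o(1/L)$.

Tile $V$ by translates of $rQ$. Let $x_i+rQ$, $i\le N$, be the tiles of which $F$ fills a fraction at least $1-1/\ell$. Since $F$ is compact, the total measure of all tiles meeting $F$ tends to $\mathcal H^m(F)$. It follows that $Nr^m\to\mathcal H^m(F)$.

Let $\nu'$ spread mass $h^k$ uniformly over each set $F\cap(x_i+rQ)$, and put $a=Nh^k$. Then $\nu'\le\nu$, and $\nu-\nu'$ has mass at most $1/\ell+o(1)$. On each selected tile, $\nu'$ is within total variation $2h^k/\ell$ of the uniform measure of the same mass. Therefore $\sigma=h^k\sum_i(x_i+ru)\#\lambda$ satisfies
$$W_p(\sigma,\nu')\le r\big(a(c(V)+\tau)\ell^{-k\alpha}\big)^{1/p}+Cr\ell^{-1/p}.\tag{5}$$

Apply Lemma 3, with $\tau L$ in place of $L$, to as many of the $x_i$ as $B_{a,h}$ has cells. On the cell $t_i+hI$ assigned to $x_i$, set $G(t)=x_i+ru((t-t_i)/h)$, and set $G=0$ elsewhere. Then $W_p^p(G\#(\lambda|_{\Omega_a}),\sigma)\le C_\nu h$.

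With $X$ as in Lemma 3, the map $G-X$ is bounded by $Cr$ and is $L$-Lipschitz on each cell. Apply Lemma 1 to it with $S\le C/h$ and $L'=\tau L$, and add the approximation of $X$ from Lemma 3. This gives a $(1+2\tau)L$-Lipschitz map $g$ with
$$\|g-G\|_{L^p}^p\le\frac{C_\nu}{\tau L}\Big(1+\frac{r^{p+1}}h\Big)=\frac{C_\nu}\tau\Big(\frac1L+\frac{r^p}\ell\Big).\tag{6}$$

Generate $\nu-\nu'$ by Lemma 4, and combine the two generators by Lemma 2. From (4)–(6), we obtain
$$\frac{\bar e(\nu)}{(1+5\tau)^{k\alpha}}\le(\rho')^{-\alpha}\Big[\big(\rho\mathcal H^m(F)(c(V)+\tau)\big)^{1/p}+C_\nu\Big(\frac{\ell^{k\alpha-1}}\tau\Big)^{1/p}\Big]^p+C_\nu\ell^{\alpha-1}.$$
Let $\ell\to\infty$ and then $\tau\to0$. ∎

The converse uses Theorem 3 and the constant $\tau_0$ introduced there. The proof of that theorem relies only on Section 2, Lemma 5, and Appendix A.

**Proposition 2.** Let $F$ be a compact subset of a plane $V$, let $\rho>0$ and $\tau\in(0,\tau_0]$, and let $\nu$ be a probability measure with
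$$(1-\tau^2)\rho\mathcal H^m|_F\le\nu|_F\le\rho\mathcal H^m|_F.$$
Along a sequence $L\to\infty$, let $g_L,T_L\colon I\to\mathbb R^n$ satisfy $\operatorname{Lip}(g_L)\le L$, $T_L\#\lambda=\nu$, and $\|g_L-T_L\|_{L^p}^p=O(L^{-k\alpha})$. Then
$$\liminf_{L\to\infty}L^{k\alpha}\int_{T_L^{-1}(F)}\|g_L-T_L\|^p\,d\lambda\ \ge\ (1-C\tau^{1-\alpha})\,c(V)\rho^{1-\alpha}\mathcal H^m(F).$$

*Proof.* Assume $\mathcal H^m(F)>0$ and omit the subscript $L$. Pass to a subsequence that realizes the lower limit and along which $L^{k\alpha}\|g-T\|^p$, viewed as a random variable on $I$, converges in law. The limit $Y$ is integrable.

Put $\eta=\tau^2$, fix a large $\ell$, and define $r,h$ by (4). Then
$$\limsup_{L\to\infty}\lambda\{\|g-T\|>\eta r\}\le\omega(\ell):=\mathbb P(Y\ge\eta^p\rho^{-\alpha}\ell^{k\alpha}),\qquad\lim_{\ell\to\infty}\ell^{k\alpha}\omega(\ell)=0.\tag{7}$$

Fix a unit cube $Q\subset V$ and partition $V$ into half-open tiles $x+rQ$. The number $N$ of tiles meeting $F$ satisfies $Nh^k\to\rho\mathcal H^m(F)$, and we consider only these tiles. Partition $I$, up to volume $o(1)$, into cubic cells of side $\eta r/L=\eta h/\ell$. Set
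$$A=\{t\in I:\ T(t)\in F,\ \|g(t)-T(t)\|\le\eta r\}.$$
Call a cell *attached* to a tile if it meets $A$ and $T$ maps its part of $A$ into that tile. In the union of the cells attached to $x+rQ$, let $v_xh^k$ be the volume of $A$ and $b_xh^k$ the volume of its complement. Note that $v_x\le1$.

On the part of $A$ in any one cell, $T$ oscillates by at most $C\eta r$. Points of $A$ in unattached cells are therefore mapped to within $C\eta r$ of the tile boundaries, and they have volume at most $C\eta Nh^k$. Hence
$$\sum_x(1-v_x)h^k\le C\eta Nh^k+\omega(\ell)+o(1).$$
For large $\ell$ and then large $L$, all but $C\tau N$ tiles thus have $v_x\ge1-\tau$.

A point $t\notin A$ of an attached cell either satisfies $\|g(t)-T(t)\|>\eta r$ or $0<\operatorname{dist}(T(t),F)\le C\eta r$. The volume of the second set tends to zero, because $T\#\lambda=\nu$ and $r\to0$. Consequently,
$$\sum_xb_xh^k\le\omega(\ell)+o(1).\tag{8}$$

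Consider a tile with $v_x\ge1-\tau$. Each attached cell $t_i+(\eta r/L)I$ defines an $\eta$-Lipschitz map
$$u_i(z)=\big(g(t_i+\eta rz/L)-x\big)/r,\qquad z\in I,$$
with values within distance $C$ of $Q$. The measure $(\eta/\ell)^k\sum_iu_i\#\lambda$ has mass $v_x+b_x$. By dropping some cells, we make its mass lie in $[1-\tau,1]$.

The map $(T-x)/r$ couples the part of this measure that comes from $A$ with a submeasure of $\mathcal H^m|_Q$. Send the rest, of mass at most $b_x$, to the unused part of $\mathcal H^m|_Q$. Theorem 3 yields
$$\frac1{h^kr^p}\int_{A\cap T^{-1}(x+rQ)}\|g-T\|^p\,d\lambda+Cb_x\ge(1-C\tau^{1-\alpha})\,c(V)\ell^{-k\alpha}.$$
Multiply by $L^{k\alpha}h^kr^p=\rho^{-\alpha}\ell^{k\alpha}h^k$ and sum over these tiles. By (8), the claimed inequality holds up to an error $C\rho^{-\alpha}\ell^{k\alpha}\omega(\ell)$. By (7), this error vanishes as $\ell\to\infty$. ∎

## 4 Rectifiable Measures

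We use the notions of rectifiability from [14].

**Definition 4.** A set $E\subset\mathbb R^n$ is *$m$-rectifiable* if $E=f(A)$ with $A\subset\mathbb R^m$ compact and $f$ Lipschitz. It is *countably $m$-rectifiable* if it is a countable union of such sets. A finite Borel measure is (countably) $m$-rectifiable if it is carried by a set of the corresponding kind.

Two facts from geometric measure theory are needed.

- Up to an $\mathcal H^m$-null set, a countably $m$-rectifiable set $E$ is covered by countably many $m$-dimensional $C^1$ submanifolds [6, 3.2.29]. Their tangent planes define a plane $V_x$, uniquely for $\mathcal H^m$-almost every $x\in E$.
- The $m$-dimensional Minkowski content of a closed subset of an $m$-rectifiable set equals its $\mathcal H^m$-measure [6, 3.2.39].

For $\nu$ carried by $E$, let $\phi$ be the density of its absolutely continuous part with respect to $\mathcal H^m|_E$, and set
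$$Z(\nu)=\int_Ec(V_x)\,\phi(x)^{1-\alpha}\,d\mathcal H^m(x).$$
The following lemma reduces the study of $\nu$ to Section 3.

**Lemma 6.** Let $\nu$ be carried by a countably $m$-rectifiable set $E$, and let $\tau\in(0,1)$. There are countably many disjoint compact sets $K_i\subseteq E$, planes $V_i$, numbers $\rho_i>0$, and bijections $\Phi_i$ of $\mathbb R^n$ such that:

(i) $\Phi_i$ and $\Phi_i^{-1}$ are $(1+\tau)$-Lipschitz, and $F_i=\Phi_i(K_i)\subset V_i$;

(ii) $\sum_i\nu|_{K_i}=\phi\,\mathcal H^m|_E$;

(iii) $(1-\tau^2)\rho_i\mathcal H^m|_{F_i}\le\Phi_i\#(\nu|_{K_i})\le\rho_i\mathcal H^m|_{F_i}$;

(iv) $(1-\tau)Z(\nu)\le\sum_ic(V_i)\rho_i^{1-\alpha}\mathcal H^m(F_i)\le(1+\tau)Z(\nu)$.

*Proof.* Fix a small $\delta>0$. Near any of its points, a $C^1$ submanifold lies in the graph of a $\delta$-Lipschitz map $\psi\colon V\to V^\perp$ and has tangent planes within $\delta$ of $V$. Let $P$ be the orthogonal projection onto $V$. The map $\Phi(y)=y-\psi(Py)$ sends the graph to $V$ and has inverse $y+\psi(Py)$. Both maps are $(1+C\delta)$-Lipschitz, also in the Euclidean norm. They therefore change $\mathcal H^m$ by a factor $1+O(\delta)$.

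Remove from $\{\phi>0\}$ an $\mathcal H^m$-null set that carries the singular part of $\nu$ and contains the points not covered by the submanifolds. Partition the rest into countably many Borel sets, each lying in one of the above neighborhoods, on which $\phi$ varies by a factor at most $1+\delta$. Exhaust each of these, up to a null set, by disjoint compact sets. For small $\delta$, the claims follow from Lemma 5. ∎

The lower bound in (1) needs no further assumption.

**Proposition 3.** Every countably $m$-rectifiable probability measure $\nu$ with bounded support satisfies $\liminf_{L\to\infty}L^{k\alpha}e_L(\nu)\ge Z(\nu)$.

*Proof.* Assume that the lower limit is finite. By (3), it is the limit of $L^{k\alpha}\|g_L-T_L\|_{L^p}^p$ along a sequence with $\operatorname{Lip}(g_L)\le L$ and $T_L\#\lambda=\nu$. Take the decomposition of Lemma 6. Apply Proposition 2 to $\Phi_i\#\nu$, $\Phi_i\circ g_L$, and $\Phi_i\circ T_L$, with $(1+\tau)L$ in place of $L$. This gives
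$$\liminf_{L\to\infty}L^{k\alpha}\int_{T_L^{-1}(K_i)}\|g_L-T_L\|^p\,d\lambda\ge(1-C\tau^{1-\alpha})\,c(V_i)\rho_i^{1-\alpha}\mathcal H^m(F_i).$$
The sets $T_L^{-1}(K_i)$ are disjoint. Sum over $i$, use (iv), and let $\tau\to0$. ∎

### 4.1 Generating Rectifiable Measures

We now prove (1).

**Theorem 1.** Let $m>k(p+1)$. Every $m$-rectifiable probability measure $\nu$ on $\mathbb R^n$ satisfies
$$\lim_{L\to\infty}L^{k\alpha}e_L(\nu)=Z(\nu)<\infty.$$

*Proof.* By Proposition 3 and Lemma 4, it remains to show $\bar e(\nu)\le Z(\nu)$. We do so for every measure $\nu$ of mass at most one on an $m$-rectifiable set $E$.

Take the decomposition of Lemma 6 and set $\nu_i=\Phi_i^{-1}\#\big((1-\tau^2)\rho_i\mathcal H^m|_{F_i}\big)\le\nu|_{K_i}$. By Proposition 1,
$$\bar e(\nu_i)\le(1+\tau)^{p+k\alpha}c(V_i)\rho_i^{1-\alpha}\mathcal H^m(F_i).$$
Choose $s\in\mathbb N$ and a compact $\mathcal H^m$-null set $K_0\subseteq E$ such that the nonnegative measure $\nu'=\nu-\nu|_{K_0}-\sum_{i=1}^s\nu_i$ has mass at most $2\tau$. Lemma 4 gives $\bar e(\nu')\le C_E\tau^{1-\alpha}$.

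The set $K_0$ has Minkowski content zero. For every $M>0$, it therefore has size $(q,M)$ for some $q$, and Lemma 4 gives $\bar e(\nu|_{K_0})=0$. By Lemma 2,
$$\bar e(\nu)\le(1+\tau)^{p+k\alpha+1}Z(\nu)+C_E\tau^{1-\alpha}.$$
Let $\tau\to0$. ∎

Nothing is lost by restricting to ReLU networks. Let $\Lambda(\nu,\varepsilon)$ be the infimum of $\operatorname{Lip}(\Psi)$ over all ReLU networks $\Psi\colon I\to\mathbb R^n$ with $W_p(\nu,\Psi\#\lambda)\le\varepsilon$.

**Corollary 1.** Let both norms be maximum norms. Every $m$-rectifiable probability measure $\nu$ satisfies
$$\lim_{\varepsilon\to0}\varepsilon^{(m-k)/k}\Lambda(\nu,\varepsilon)=Z(\nu)^{1/(k\alpha)}.\tag{9}$$
Moreover, given $z,\tau>0$ and $R\in\mathbb N$, there are collections $\mathscr R_\varepsilon$ of ReLU networks with the following properties.

(i) $\log|\mathscr R_\varepsilon|=O(\varepsilon^{-m})$. The networks in $\mathscr R_\varepsilon$ share an architecture with $O(\varepsilon^{-m})$ nonzero weights. The weights have magnitude $O(\varepsilon^{-(m-k)/k})$ and lie in $K^{-1}\mathbb Z$, where $K=O(1/\varepsilon)$.

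(ii) Their Lipschitz constants are at most $(1+\tau)z^{1/(k\alpha)}\varepsilon^{-(m-k)/k}$.

(iii) If $\nu$ is an $m$-rectifiable probability measure on $[-R,R]^n$ with $Z(\nu)\le z$, and $\varepsilon$ is small enough depending on $\nu$, then $W_p(\nu,\Psi\#\lambda)\le\varepsilon$ for some $\Psi\in\mathscr R_\varepsilon$.

*Proof.* Let $L$ be the integer part of the bound in (ii), and fix $s>0$ with $1-s>(1+\tau)^{-k/(m-k)}$. For $\nu$ as in (iii) and small $\varepsilon$, Theorem 1 gives an $L$-Lipschitz map $g\colon I\to[-R,R]^n$ with $W_p(\nu,g\#\lambda)\le(1-s)\varepsilon$.

Put $K=\lceil1/(s\varepsilon)\rceil$ and $G=I\cap(LK)^{-1}\mathbb Z^k$, so that $|G|=O(\varepsilon^{-m})$. Following McShane [10], define
$$\Psi_i(x)=\min_{t\in G}\big(y_{i,t}/K+\|Lx-Lt\|_\infty\big),\qquad y_{i,t}=\lfloor Kg_i(t)\rfloor,\quad i=1,\dots,n.$$
Then $\operatorname{Lip}(\Psi)\le L$ and $\|\Psi-g\|\le1/K\le s\varepsilon$ on $I$.

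The integers $y_{i,t}$ lie in $[-RK,RK]$ and differ by at most one at neighboring grid points. There are at most $((2RK+1)3^{|G|})^n$ such arrays, and we let $\mathscr R_\varepsilon$ consist of the corresponding maps $\Psi$. Computing minima and maxima along binary trees, by means of $\max\{a,b\}=(a-b)_++b_+-(-b)_+$, gives networks as in (i).

The upper bound in (9) follows by letting $z\downarrow Z(\nu)$ and $\tau\to0$. The lower bound follows from Theorem 1. ∎

The next result, together with (9), gives (2). Its proof shows that a lattice of lines parallel to the main diagonal is optimal.

**Proposition 4.** Let $k=1$ and $n=m>p+1$, and equip $\mathbb R^m$ with the maximum norm. Then
$$c(\mathbb R^m)=\frac{m-1}{m-1+p}\,2^{-p}\,m^{-p/(m-1)}.$$

*Proof.* Denote the right-hand side by $c_*$ and put $r_\ell=\frac12(m\ell)^{-1/(m-1)}$. Thus $c_*\ell^{-\alpha}=\frac{m-1}{m-1+p}r_\ell^p$.

Translating a cube of side $2r$ by $y$ adds at most $\|y\|_1(2r)^{m-1}$ of new volume. Apply this along ever finer subdivisions of an $\ell$-Lipschitz curve. Its open $r$-neighborhood is seen to have volume at most
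$$(2r)^m+m\ell(2r)^{m-1}=(2r)^m+(r/r_\ell)^{m-1}.$$
Hence every unit cube $Q$ satisfies
$$e_\ell(\mathcal H^m|_Q)\ge\int_0^{r_\ell}pr^{p-1}\big(1-(2r)^m-(r/r_\ell)^{m-1}\big)\,dr=(c_*-o(1))\ell^{-\alpha}.$$

For the converse, let $\mathbf 1=(1,\dots,1)$ and set
$$\operatorname{mid}(x)=\tfrac12(\max_ix_i+\min_ix_i),\qquad\operatorname{rad}(x)=\|x-\operatorname{mid}(x)\mathbf 1\|_\infty=\tfrac12(\max_ix_i-\min_ix_i).$$
The Voronoi cell of the lattice $\mathbb Z^m\cap\mathbf 1^\perp$ is $\{x\in\mathbf 1^\perp:x_i-x_j\le1\text{ for all }i,j\}$ [4, Chapter 21]. Translates of the tube $\{\operatorname{rad}\le r_\ell\}$ therefore tile $\mathbb R^m$. For every $\eta>0$, so do translates of
$$S=\{\operatorname{rad}\le r_\ell,\ 0\le\operatorname{mid}<\eta\}.$$

The set $\{\operatorname{rad}\le r,\ 0\le\operatorname{mid}<s\}$ has volume $ms(2r)^{m-1}$, which is the new volume swept out when $[-r,r]^m$ moves by $s\mathbf 1$. Thus $S$ has volume $\eta/\ell$. The map $x\mapsto\operatorname{mid}(x)\mathbf 1$ sends Lebesgue measure on $S$ to $(\eta/\ell)\,u\#\lambda$, where $u(z)=\eta z\mathbf 1$, at cost $c_*\ell^{-\alpha}$ per unit mass.

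If $\eta$ is a small multiple of $\tau$ and $\ell$ is large, the tiles contained in $Q$ have total volume at least $1-\tau$. Theorem 3, applied to the corresponding translates of $u$, gives $c_*\ge(1-C\tau^{1-\alpha})c(\mathbb R^m)$. Let $\tau\to0$. ∎

The condition on $m$ in Theorem 1 cannot be relaxed. The obstruction is the known cost of crossing a gap in the support [17, 15, 8].

**Proposition 5.** If $k<m\le k(p+1)$, there is no finite function $c$ for which (1) holds for all $m$-rectifiable probability measures.

*Proof.* Let $\nu_d$ be the uniform probability measure on $([-1,0]\cup[3d,3d+1])\times[0,1]^{m-1}\times\{0\}^{n-m}$. Suppose that $L$-Lipschitz maps $g$ satisfy $W_p(\nu_d,g\#\lambda)\to0$. Eventually, $\lambda\{g_1>s\}\in[1/4,3/4]$ for all $s\in[d,2d]$. The coarea formula and the relative isoperimetric inequality in $I$ give $L\,\lambda\{d<g_1<2d\}\ge d/C$. This mass must travel a distance at least $d$.

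Since $k\alpha\ge1$, we obtain $\liminf_LL^{k\alpha}e_L(\nu_d)\ge d^{p+1}/C$. The right-hand side of (1), however, does not depend on $d$. ∎

### 4.2 Generating Countably $m$-rectifiable Measures

With infinitely many components, the upper bound requires their masses to decay.

**Theorem 2.** Let $m>k(p+1)$, and let $\nu$ be a probability measure carried by a bounded set $\bigcup_{i\in\mathbb N}E_i$. Here $E_i=f_i(A_i)$, with $A_i\subset\mathbb R^m$ compact and $f_i$ Lipschitz. Set
$$a_i=\nu\Big(E_i\setminus\bigcup_{j<i}E_j\Big),\qquad M_i=\big(1+\operatorname{diam}(A_i)\operatorname{Lip}(f_i)\big)^m.$$
If $\sum_ia_i^{1-\alpha}M_i^\alpha<\infty$, then $\lim_{L\to\infty}L^{k\alpha}e_L(\nu)=Z(\nu)<\infty$.

*Proof.* Let all $E_i$ lie in $[-R,R]^n$, and let $\nu_i$ be the restriction of $\nu$ to $E_i\setminus\bigcup_{j<i}E_j$. By Lemma 2 and the proof of Theorem 1, $\bar e(\sum_{i\le s}\nu_i)$ is finite and at most $\sum_{i\le s}Z(\nu_i)\le Z(\nu)$. In view of Proposition 3, it suffices to show that
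$$\bar e\Big(\sum_{i>s}\nu_i\Big)\le C_RS,\qquad\text{where }S=\sum_{i>s}a_i^{1-\alpha}M_i^\alpha.\tag{10}$$

For $j\ge0$, let $\mu_j$ be the sum of those $\nu_i\ne0$ with $i>s$ and $2^j\le M_i/a_i<2^{j+1}$. Denote its mass by $b_j$. Then $\sum_j2^{j\alpha}b_j\le S$, and each nonzero $\mu_j$ is carried by a set of size $(1,C2^jb_j)$. Lemma 4 gives
$$e_L(\mu_j)\le C_R\big(2^{j\alpha}b_jL^{-k\alpha}+1/L\big).$$
The sum of the $\mu_j$ with $2^{j\alpha}\ge L$ has mass at most $S/L$, and we use a constant generator for it. Only $O(\log L)$ measures remain. Lemma 2 with $\tau=1$ now gives (10), because $(\log L)/L=o(L^{-k\alpha})$. ∎

Consider polynomial decay as in [14], that is, $\sup_iM_i<\infty$ and $\sum_{i\ge N}a_i=O(N^{-\beta})$. Hölder's inequality gives $\sum_{N\le i<2N}a_i^{1-\alpha}=O(N^{\alpha-\beta(1-\alpha)})$. Theorem 2 therefore applies whenever
$$\beta>\frac\alpha{1-\alpha}=\frac p{m-k-p}.$$
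A variant of [14, Example 2] shows that this threshold is sharp.

**Example 1.** Let $n>m$ and $E_i=[0,1]^m\times\{1/i\}\times\{0\}^{n-m-1}$. Take $a_i$ proportional to $i^{-1/(1-\alpha)}$ with sum one, so that $\beta=\alpha/(1-\alpha)$. Start from $\nu_0=\sum_ia_i\mathcal H^m|_{E_i}$. Obtain $\nu_j$ from $\nu_{j-1}$ by replacing its part on $E_j$ with a finitely supported measure on $E_j$ of the same mass.

Since $\sum_ia_i^{1-\alpha}=\infty$, we have $Z(\nu_j)=\infty$. Proposition 3 gives $L_j>j$ with $L_j^{k\alpha}e_{L_j}(\nu_j)\ge j^p$. Inductively, make the replacements so fine that
$$W_p(\nu_{j-1},\nu_j)\le2^{-j}\min_{i<j}L_i^{-k\alpha/p}.$$
The limit $\nu$ is purely atomic, so $Z(\nu)=0$. Yet $L_j^{k\alpha}e_{L_j}(\nu)\ge(j-1)^p\to\infty$.

## 5 Gluing of Lipschitz Patches

It remains to prove that tearing the noise cube into small pieces does not improve the constant $c(V)$. In the following statement, each $u_i$ represents an $\ell$-Lipschitz map on a cube of side $\eta/\ell$. No compatibility between these patches is assumed.

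**Theorem 3.** There is $\tau_0\in(0,1/2)$, depending only on $k,m,n,p$ and the norms, with the following property. Let $Q$ be a unit cube in a plane $V$, let $\tau\in(0,\tau_0]$ and $\eta\in(0,1]$, and let $\ell$ be large enough depending on $Q,\tau,\eta$. Let $u_1,\dots,u_N\colon I\to\mathbb R^n$ be $\eta$-Lipschitz and set $\sigma=(\eta/\ell)^k\sum_iu_i\#\lambda$. If $\mu\le\mathcal H^m|_Q$ has the same mass as $\sigma$, and this mass is at least $1-\tau$, then
$$W_p^p(\sigma,\mu)\ge(1-C\tau^{1-\alpha})\,c(V)\,\ell^{-k\alpha}.$$

*Proof.* We assemble the patches into a single generator for $\mathcal H^m|_Q$ of almost the same cost. Put $b=\eta/\ell$. We may assume $W_p^p(\sigma,\mu)\le c(V)\ell^{-k\alpha}$. Splitting an optimal coupling among the patches and using (3), we find $T_i\colon I\to Q$ with $b^k\sum_iT_i\#\lambda=\mu$ and
$$\Gamma:=b^k\sum_i\|u_i-T_i\|_{L^p}^p\le W_p^p(\sigma,\mu)+\tau\ell^{-k\alpha}\le C\ell^{-k\alpha}.\tag{11}$$
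Let $\theta\in(0,\tau^2]$ be small in terms of $\tau$, as specified below, and put $\delta=\tau\theta\eta$.

*Step 1: Trimming and sorting the patches.* The $\eta$-Lipschitz maps $I\to Q$ form a compact set in the uniform norm. Let $\mathcal V$ be a finite $\delta/2$-net in it. By the Arzelà–Ascoli theorem, there is $\delta'>0$ such that every $\eta$-Lipschitz map $u\colon I\to\mathbb R^n$ with $\int\operatorname{dist}(u,Q)^p\,d\lambda\le2^k\delta'$ is uniformly within $\delta$ of a member of $\mathcal V$. Discard all $i$ with $\|u_i-T_i\|_{L^p}^p>\delta'$. Their total mass is at most $\Gamma/\delta'$, which is less than $\tau$ for large $\ell$.

For the remaining $i$, choose independent offsets $o_i$, uniformly distributed in $I$. Set
$$\tilde u_i(z)=u_i(\tau o_i+(1-\tau)z),\qquad\tilde T_i(z)=T_i(\tau o_i+(1-\tau)z),\qquad h=(1-\tau)b.$$
The measure $h^k\sum_i\tilde T_i\#\lambda$ is at most $\mu$ and has mass at least $1-C\tau$. Also, $h^k\sum_i\|\tilde u_i-\tilde T_i\|_{L^p}^p\le\Gamma$. Each $\tilde u_i$ is uniformly within $\delta$ of a member of $\mathcal V$. The first such member, in a fixed enumeration, is its *type* $v_i$.

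Define the cutoff and its layers by
$$\chi(z)=\big(1-\operatorname{dist}(z,\partial I)/\theta\big)_+,\qquad A_j=\{z\in I:2^{-j-1}<\chi(z)\le2^{-j}\},\quad j\ge0.$$
With $\theta_j=2^{-j}\theta$, the layer $A_j$ is covered by $2k$ coordinate slabs of width $\theta_j/2$. Hence $\lambda(A_j)\le k\theta_j$, and a fixed point lies in $\tau o_i+(1-\tau)A_j$ with probability at most $k\theta_j/\tau$. For measurable $f\ge0$, it follows that
$$\mathbb E\,h^k\int_{A_j}f(\tau o_i+(1-\tau)z)\,dz\le\frac{k\theta_j}\tau\,b^k\int_If\,d\lambda.\tag{12}$$

*Step 2: Gluing patches of equal type.* For each $v\in\mathcal V$, take a separate copy of the grid $h\mathbb Z^k$. Place the $N_v$ patches of type $v$ in distinct cells of this grid, filling all cells of $B_{N_vh^k,h}$, by a rule that depends only on the types. To each vertex of each grid attach a random vector, uniformly distributed in the Euclidean unit ball of $V$. These vectors are independent of each other and of the offsets.

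The folding map $\Pi(t)=(\operatorname{dist}(t_j/h,2\mathbb Z))_{j\le k}$ sends each cell onto $I$ and multiplies distances within the cell by $1/h$. For $y\in\{0,1\}^k$, let $\xi_{i,y}$ be the vector at that vertex of the cell of patch $i$ which is folded to $y$. Let $\psi_y$ be the multilinear function on $I$ that equals one at $y$ and zero at the other vertices. With $P$ the orthogonal projection onto $V$, define
$$w_i=\sum_y\psi_y\,\xi_{i,y},\qquad\hat u_i=(1-\chi)\tilde u_i+\chi\,(v_i+\delta w_i),\qquad\hat T_i=\tilde T_i+\chi\,(v_i-P\tilde u_i+\delta w_i).$$

Since $\tilde u_i$ and $v_i$ are $\eta$-Lipschitz and $\|\tilde u_i-v_i\|\le\delta$, we have
$$\operatorname{Lip}(\hat u_i)\le\eta+C\delta/\theta=(1+C\tau)\eta.$$
On the boundary of its cell, $\hat u_i\circ\Pi$ equals $v_i\circ\Pi$ plus $\delta$ times the piecewise multilinear interpolant of the vertex vectors. The patches of type $v$ therefore agree on common faces. They form a $(1+C\tau)\ell$-Lipschitz map on the box $B_{N_vh^k,h}$.

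Extend this map to $\Omega_{N_vh^k}$ by clipping the input, or use a constant map if the box is empty. The extension and the patches outside the box account for mass at most $Ch$. Applying Lemma 2 to the $|\mathcal V|$ types, we find that $\hat\sigma=h^k\sum_i\hat u_i\#\lambda$ satisfies, for every outcome,
$$e_{(1+C\tau)\ell}(\hat\sigma)\le C_{Q,\tau,\eta}/\ell.\tag{13}$$

Because $\tilde T_i$ takes values in $V$, we have
$$\hat u_i-\hat T_i=(1-\chi)(\tilde u_i-\tilde T_i)+\chi P(\tilde u_i-\tilde T_i).$$
The error is thus unchanged where $\chi=0$, and it grows by a factor at most $C$ on the layers. By (12) and $\theta\le\tau^2$,
$$\mathbb E\,h^k\sum_i\|\hat u_i-\hat T_i\|_{L^p}^p\le(1+C\tau)\Gamma.\tag{14}$$

*Step 3: The mean density of the seams.* Consider the random measures
$$\mu_j=h^k\sum_i\hat T_i\#(\lambda|_{A_j}),\qquad j\ge0.$$
The mass of $\mu_j$ is deterministic and at most $k\theta_j$. Since $v_i-P\tilde u_i=P(v_i-\tilde u_i)$, we have $\|\hat T_i-\tilde T_i\|\le C\delta\chi$. For small $\theta$, all $\mu_j$ are therefore carried by $Q'=(1+\tau)Q$.

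Fix $z\in A_j$ and condition on all offsets. Some $\psi_y(z)$ is at least $2^{-k}$. Hence $\hat T_i(z)$ has a density on $V$ that is bounded by $C(2^{-j}\delta)^{-m}$ and vanishes outside the ball of radius $C2^{-j}\delta$ about $\tilde T_i(z)$.

Now average over the offsets using (12). We find that $\mathbb E\mu_j$ is at most $C\theta_j/\tau$ times the convolution of $\mu$ with the uniform probability measure on a ball in $V$. As $\mu\le\mathcal H^m|_V$, this gives $\mathbb E\mu_j\le C(\theta_j/\tau)\mathcal H^m|_V$. Fix $\gamma\in(0,1]$ with $(k+\gamma)\alpha<1$. For small $\theta$, we obtain
$$\mathbb E\mu_j\le s_j\mathcal H^m|_{Q'},\qquad s_j=2^{-\gamma j}\tau.\tag{15}$$

*Step 4: The fluctuations of the seams.* Partition $Q'$ into cubes $D$ of side $r$, and let $X_i(D)\ge0$ be the contribution of patch $i$ to $\mu_j(D)$.

Given all offsets, the law of $w_i$ does not depend on where the patch is placed. The conditional mean of $X_i(D)$ is thus a function of $o_i$ alone, so these conditional means are independent. Given the offsets, $X_i(D)$ and $X_{i'}(D)$ are moreover independent unless their cells lie in the same grid and touch. Each cell touches $3^k$ cells, including itself. For touching pairs we use $2X_iX_{i'}\le X_i^2+X_{i'}^2$, and we conclude that
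$$\mathbb E\big[\mu_j(D)^2\big]\le\big(\mathbb E\mu_j(D)\big)^2+3^k\sum_i\mathbb E\big[X_i(D)^2\big].\tag{16}$$

Let $z,z'\in A_j$. Given the offsets, $\hat T_i(z)-\hat T_i(z')$ is a constant plus $\delta\sum_y\kappa_y\xi_{i,y}$, where $\kappa_y=\chi(z)\psi_y(z)-\chi(z')\psi_y(z')$. Multilinear interpolation reproduces affine functions, so
$$\sum_y\kappa_y\,(y-z')=\chi(z)(z-z').$$
Some $|\kappa_y|$ is therefore at least $2^{-j}\|z-z'\|/C$. The probability that $\hat T_i(z)$ and $\hat T_i(z')$ lie in the same cube $D$ is consequently at most
$$C\min\Big\{1,\Big(\frac{2^jr}{\delta\|z-z'\|}\Big)^m\Big\}.$$
Since $m>k$, the integral of this bound over $z'$ is at most $C(2^jr/\delta)^k$. Hence
$$\sum_D\mathbb E\big[X_i(D)^2\big]\le Ch^{2k}\theta_j(2^jr/\delta)^k.$$
There are at most $h^{-k}$ patches, and $2^jh/\delta\le1/(\tau\ell\theta_j)$. Thus (16) yields
$$\sum_D\operatorname{Var}\mu_j(D)\le C\theta_j(\tau\ell\theta_j)^{-k}r^k.\tag{17}$$

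*Step 5: Completing the generator.* By (15), (17), and Lemma 8, there are random measures $\mu_j'\le2s_j\mathcal H^m|_{Q'}$ with
$$\sum_j\mathbb E\,W_p^p(\mu_j,\mu_j')\le C\sum_j\theta_j(\tau\ell\theta_j)^{-k\alpha}s_j^{-\alpha}\le C\tau^{-(k+1)\alpha}\theta^{1-k\alpha}\ell^{-k\alpha}.\tag{18}$$
The series converges by the choice of $\gamma$. Since $k\alpha<1$, we can fix $\theta$ so small that the right-hand side is at most $\tau^p\ell^{-k\alpha}$.

Put $\rho=1+2\sum_js_j\le1+C\tau$ and
$$\mu^*=h^k\sum_i\tilde T_i\#(\lambda|_{\{\chi=0\}})+\sum_j\mu_j'\ \le\ \rho\mathcal H^m|_{Q'}.$$
By (11), (14), (18), and Jensen's inequality, some outcome satisfies
$$W_p(\hat\sigma,\mu^*)\le\Gamma^{1/p}+C\tau\ell^{-k\alpha/p}.$$
For this outcome and large $\ell$, (13) gives $e_{(1+C\tau)\ell}(\mu^*)\le\Gamma+C\tau\ell^{-k\alpha}$.

The remainder $\rho\mathcal H^m|_{Q'}-\mu^*$ has mass at most $C\tau$, and the total mass $a=\rho(1+\tau)^m$ is at most $2$ if $\tau_0$ is small. Lemmata 4 and 2 imply, for large $\ell$, that
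$$e_{(1+C\tau)\ell}(\rho\mathcal H^m|_{Q'})\le\Gamma+C\tau^{1-\alpha}\ell^{-k\alpha}.$$

Finally, replace a generator $g$ on $\Omega_a$ by $t\mapsto g(at_1,t_2,\dots,t_k)/(1+\tau)$ on $I$. This gives a generator for $\mathcal H^m|_Q$ of no larger cost, and the Lipschitz constant grows by a factor at most $1+C\tau$. By Definition 3, for large $\ell$,
$$(1-C\tau)\,c(V)\ell^{-k\alpha}\le e_{(1+C\tau)\ell}(\mathcal H^m|_Q)\le\Gamma+C\tau^{1-\alpha}\ell^{-k\alpha}.$$
Together with (11) and Lemma 5, this proves the theorem. ∎

## Appendix A: Auxiliary Results

The first lemma is a perimeter bound for the familiar depth-first, or Morton, order of a grid.

**Lemma 7.** Let $a\le2$ and $h\le\min\{a,1\}$. The cells of $B=B_{a,h}$ can be ordered so that every partition into $q$ runs of consecutive cells is refined by a partition into boxes of total surface area at most $C(1+a^{1-1/k}q^{1/k})$.

*Proof.* For $k=1$, order the cells from left to right. For $k\ge2$, embed $B$ in a cube $[0,2^ih]^k$ with $2\le2^ih<4$. Order the cells so that those in any dyadic subcube are consecutive.

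For a given run, consider the dyadic subcubes $D$ that contain a cell of the run and no other cell of $B$ outside the run, and select the maximal ones. Taken over all runs, the selected cubes have disjoint interiors, and the boxes $D\cap B$ partition $B$. The parent of a selected cube contains the first or the last cell of the run. Each run therefore contributes at most $2^{k+1}$ cubes of each size.

If a run has volume $v$, its selected cubes that lie in $B$ have side at most $v^{1/k}$, and hence total surface area at most $Cv^{1-1/k}$. By Hölder's inequality, the sum over all runs is at most $Ca^{1-1/k}q^{1/k}$.

Every other selected cube is cut by one of the $k$ hyperplanes that contain the faces of $B$ away from the origin. The sections by any one hyperplane have disjoint interiors and lie in a $(k-1)$-dimensional cube of side $4$. These cubes thus have total surface area at most $C$. ∎

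The second lemma is a one-sided version of the dyadic transport bound used for empirical measures in [5].

**Lemma 8.** Let $Q$ be a cube in a plane, and let $\mu$ be a random measure on $Q$ whose mass is deterministic and at most $a$. Suppose that $\mathbb E\mu\le s\mathcal H^m|_Q$, and that $\sum_D\operatorname{Var}\mu(D)\le a\kappa r^k$ for every dyadic partition of $Q$ into cubes $D$ of side $r$. Then there is a random measure $\mu'\le2s\mathcal H^m|_Q$ of the same mass with
$$\mathbb E\,W_p^p(\mu,\mu')\le Ca(\kappa/s)^\alpha.$$

*Proof.* Put $r_*=(\kappa/s)^{1/(m-k)}$. If the side of $Q$ is at most $r_*$, let $\mu'$ be uniform on $Q$. Otherwise, go through the dyadic partitions of sides $r_i=2^ir_0$, $i\ge0$, where $r_*/2<r_0\le r_*$.

In each cube $D$, move as much as possible of the unplaced mass of $\mu|_D$ into the unused part of $2s\mathcal H^m|_D$. The mass in $D$ that remains unplaced is $(\mu(D)-2sr_i^m)_+$. Since $\mu(Q)\le s\mathcal H^m(Q)$, none remains after the last stage.

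The inequality $(x-y)_+\le x^2/(4y)$, valid for $y>0$, gives
$$\mathbb E\big(\mu(D)-2sr_i^m\big)_+\le\frac{\operatorname{Var}\mu(D)}{4sr_i^m}.$$
Mass placed at stage $i$ moves by at most $Cr_i$. As $p<m-k$, the expected cost is at most
$$Car_0^p+C\sum_{i\ge0}\frac{a\kappa}s\,r_i^{p+k-m}\le Car_*^p.\qquad∎$$

## References

[1] A. D. Aydın. Asymptotics of the quantization problem on metric measure spaces. arXiv:2503.18779, 2025.

[2] B. Bailey and M. J. Telgarsky. Size-noise tradeoffs in generative networks. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

[3] N. Chauffert, P. Ciuciu, J. Kahn, and P. Weiss. A projection algorithm on measures sets. arXiv:1509.00229, 2015.

[4] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 3rd edition, 1999.

[5] S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: Approximation by empirical measures. *Ann. Inst. Henri Poincaré Probab. Stat.*, 49(4):1183–1203, 2013.

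[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[8] L. Huang, L. Pang, T. Wang, and J. Lin. Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences. arXiv:2612.36284, 2026.

[9] F. Kobayashi, J. Hayase, and Y.-H. Kim. Monge–Kantorovich fitting with Sobolev budgets. arXiv:2409.16541, 2024.

[10] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40(12):837–842, 1934.

[11] S. J. N. Mosconi and P. Tilli. Γ-convergence for the irrigation problem. *J. Convex Anal.*, 12(1):145–158, 2005.

[12] D. Perekrestenko, L. Eberhard, and H. Bölcskei. High-dimensional distribution generation through deep neural networks. *Partial Differential Equations and Applications*, 2(5):64, 2021.

[13] F. Quattrocchi. Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924, 2024.

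[14] E. Riegler, A. Bühler, Y. Pan, and H. Bölcskei. Generating rectifiable measures through ReLU neural networks. arXiv:2412.05109, 2024.

[15] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *Advances in Neural Information Processing Systems*, volume 35, 2022.

[16] A. Stéphanovitch, U. Tanielian, B. Cadre, N. Klutchnikoff, and G. Biau. Optimal 1-Wasserstein distance for WGANs. arXiv:2201.02824, 2022.

[17] U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: A no GAN's land. In *Proceedings of the International Conference on Machine Learning*, 2020.

[18] Y. Yang, Z. Li, and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145:144–154, 2022.
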